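# A short proof of the minimax bounds for deconvolution with an estimated error density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann determined the effect on density deconvolution of estimating the error density from an independent sample of size $N$. We give a short, self-contained proof of his upper and lower bounds for the squared $L_2(\mathbb R)$-risk over a Sobolev ball of smoothness $\beta>0$. The error characteristic function is assumed to be bounded below in modulus by that of a given density, which may vary by at most a constant factor on unit intervals. The lower bound is obtained by making the error characteristic function constant on one frequency band, which reduces the problem to separating the two factors of a product. For errors with polynomial decay of order $\alpha>0$ and $n$ contaminated observations, we recover the minimax rate $n^{-2\beta/(2\beta+2\alpha+1)}+N^{-\min\{\beta/\alpha,1\}}$.

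*Mathematics Subject Classification.* Primary 62G07; secondary 62G20.
*Key words and phrases.* Deconvolution, unknown error density, minimax lower bound.

## 1. Introduction

Deconvolution with a known error density is well understood. Kernel estimators and their rates go back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991a, 1991b, 1993). Diggle and Hall (1993) considered the case where the error density is learned from a separate sample. Neumann (1995) proposed discarding the frequencies at which the estimated error characteristic function falls below $N^{-1/2}$, and showed that the resulting additional risk is of the smallest possible order. His method has been developed for source conditions by Johannes (2009), for adaptive estimation by Comte and Lacour (2011), and for multiplicative errors by Johannes and Siebel (2026), among others.

The hard part of this theory is the lower bound in $N$. Neumann's principle is to find two pairs of signal and error densities that have the same convolution, with error densities too close to be distinguished. It is also used by Johannes and Schwarz (2013) on the circle, and by Dattner, Reiß and Trabs (2016) for quantiles. Hoffmann and Reiß (2008) use a counterpart for operators observed in Gaussian noise. On the real line, Johannes (2009, Proposition 4.3) gives the bound for two-sided classes of error densities.

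In Neumann's construction each signal density is the *other* error density convolved with a common density $h$, chosen separately in two regimes. This has a limitation. By Young's inequality, the signals are no farther apart in $L_2$ than the errors, and that distance is $O(N^{-1/2})$. Inequality (5.2) of the preprint therefore fails when the asserted bound is of larger order than $N^{-1}$, as it is for $\beta<\alpha$. Our comparisons refer to the preprint. We have not examined the journal version or the proof of Johannes's proposition.

In the present paper we use one construction for all regimes, in which the signals do not involve the error density. Let $k$ be a band-limited density. We arrange that the error characteristic function equals a constant $s$ near the frequencies $\pm\omega$. Convolution then maps
$$k(x)(1+a\cos\omega x)\quad\text{to}\quad(\text{a fixed density})+as\,k(x)\cos\omega x .$$
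The contaminated sample depends only on the product $as$, and the error sample determines $s$ only up to $N^{-1/2}$. This gives the bound, for every Sobolev radius and without tail conditions on the errors.

Several tools are borrowed. Besides Neumann's principle, we use Le Cam's and Assouad's methods (see Tsybakov, 2009). We also use the device of perturbing a polynomially tailed density in the Fourier domain, as in Fan (1991a) and Butucea and Tsybakov (2008). Our contribution is the flat band, together with the majorant in Lemma 4.2 that makes it available in Neumann's general class. The upper bound and the classical bound in $n$ are proved as well, so no result on deconvolution is quoted.

## 2. The thresholded estimator and its risk

We observe
$$Y_j=X_j+\varepsilon_j,\quad j=1,\dots,n,\qquad\text{and}\qquad \varepsilon_1^*,\dots,\varepsilon_N^*. \tag{2.1}$$
All the $X_j,\varepsilon_j,\varepsilon_j^*$ are independent. The $X_j$ have density $f_X\in L_2(\mathbb R)$, and the errors in both samples have density $f_\varepsilon$.

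Write $\widetilde f(\omega)=\int e^{i\omega x}f(x)\,dx$, $\varphi_X=\widetilde f_X$ and $\varphi_\varepsilon=\widetilde f_\varepsilon$. Let $\widehat\varphi_Y$ and $\widehat\varphi_\varepsilon$ be the empirical characteristic functions of the two samples. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$.

Let $K_n$ be a nonrandom function with $\varphi_\varepsilon\neq0$ almost everywhere on $\{K_n\ne0\}$. The oracle estimator $\widehat f_X$ and Neumann's estimator $\widehat f_X^*$ have the Fourier transforms
$$K_n\frac{\widehat\varphi_Y}{\varphi_\varepsilon}\qquad\text{and}\qquad K_n\frac{\widehat\varphi_Y}{\widehat\varphi_\varepsilon}\,I(|\widehat\varphi_\varepsilon|\ge N^{-1/2}),$$
respectively, with $0/0=0$. The second is the first multiplied by
$$Q=\frac{\varphi_\varepsilon}{\widehat\varphi_\varepsilon}\,I(|\widehat\varphi_\varepsilon|\ge N^{-1/2}).$$

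**Lemma 2.1.** *At every frequency,* $E|Q-1|^2\le20\min\{N^{-1}|\varphi_\varepsilon|^{-2},1\}$.

Neumann's proof uses two cases and Bernstein's inequality. Moment bounds are known to suffice for such estimates; compare Johannes and Schwarz (2013). We use one deterministic inequality and a fourth moment.

**Theorem 2.1.** *Under* (2.1),
$$E\|\widehat f_X^*-f_X\|^2\le82\,E\|\widehat f_X-f_X\|^2+13\int\min\{|K_n|^2,1\}\,|\varphi_X|^2\min\{N^{-1}|\varphi_\varepsilon|^{-2},1\}\,d\omega .$$

## 3. Optimality over smoothness classes

### 3.1. The price of not knowing the error density

For $\beta,L>0$ let
$$\mathcal F_X=\{f\text{ density}:\ \|f\|_\beta^2\le L\},\qquad \|f\|_\beta^2=\int|\widetilde f(\omega)|^2(1+|\omega|)^{2\beta}\,d\omega .$$
The error density ranges over a class $\mathcal G$ of either of Neumann's two types.

**(E1)** Let $\gamma=|\widetilde f_0|$, where $f_0$ is any density such that, for some $\kappa<\infty$,
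$$\gamma(\xi)\le\kappa\gamma(\omega)\qquad\text{whenever }|\xi-\omega|\le1. \tag{3.1}$$
For $0<c_1\le1$, put $\mathcal G=\{g\text{ density}:|\widetilde g|\ge c_1\gamma\}$. (For $c_1>1$ this class would be empty.)

**(E2)** Let $\gamma(\omega)=(1+|\omega|)^{-\alpha}$ with $\alpha>0$. For $0<c_1\le1\le c_2$ with $c_1<c_2$, put $\mathcal G=\{g\text{ density}:c_1\gamma\le|\widetilde g|\le c_2\gamma\}$.

In both cases $\gamma$ is even and continuous, $0<\gamma\le1$, and $\gamma$ vanishes at infinity. Define
$$R_{n,N}=\inf_{\overline f_X}\ \sup_{f_X\in\mathcal F_X,\,f_\varepsilon\in\mathcal G}E\|\overline f_X-f_X\|^2,$$
where the infimum is over all estimators based on (2.1), and
$$\delta_N(\omega)=(1+|\omega|)^{-2\beta}\min\{N^{-1}\gamma(\omega)^{-2},1\},\qquad\Delta_N=\sup_\omega\delta_N(\omega).$$
Thus $\Delta_N$ is the value at the least favourable frequency. (The "arg min" in (3.4) of the preprint should read "arg max".) The main result is the following.

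**Theorem 3.1.** *Assume* (2.1) *and either* (E1) *or* (E2). *Then $R_{n,N}\ge c\,\Delta_N$ for all $n,N\ge1$.*

This bound matches the last term in Theorem 2.1.

**Corollary 3.1.** *Assume* (2.1), *either* (E1) *or* (E2), *and one of the following conditions.*

(a) *The maximal risk of $\widehat f_X$ over $\mathcal F_X\times\mathcal G$ is at most $CR_{n,N}$.*

(b) *Up to a constant factor, $\widehat f_X$ is minimax over $\mathcal F_X$ for one known error density $g^\circ\in\mathcal G$ with $|\widetilde g^\circ|\le C\gamma$.*

*Then*
$$\sup_{f_X\in\mathcal F_X,\,f_\varepsilon\in\mathcal G}E\|\widehat f_X^*-f_X\|^2\le C R_{n,N}.$$

### 3.2. Rates under polynomial decay

Take $K_n(\omega)=K(\omega/h_n)$ with $h_n\asymp n^{1/(2\beta+2\alpha+1)}$, and assume:

**(A)** $K$ is bounded, $K(\omega)=1+O(|\omega|^\beta)$ as $\omega\to0$, and $\int|K(\omega)|^2(1+|\omega|)^{2\alpha}\,d\omega<\infty$.

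The indicator of $[-1,1]$ is an example.

**Theorem 3.2.** *Assume* (E2) *and* (A), *and allow estimators to depend on $f_\varepsilon$. Then the minimax risk over $\mathcal F_X\times\mathcal G$ is of order $n^{-2\beta/(2\beta+2\alpha+1)}$, and $\widehat f_X$ attains this order.*

**Theorem 3.3.** *Assume* (2.1), (E2) *and* (A). *Then, for all $n,N\ge1$,*
$$R_{n,N}\asymp\sup_{f_X\in\mathcal F_X,\,f_\varepsilon\in\mathcal G}E\|\widehat f_X^*-f_X\|^2\asymp n^{-2\beta/(2\beta+2\alpha+1)}+N^{-\min\{\beta/\alpha,1\}} .$$

*Remark 1.* Boundedness of $K$ is not listed in the preprint. It holds for the transform of any integrable kernel, and it cannot simply be dropped. Suppose $K(\omega)=\big||\omega|-1\big|^{-1/4}$ near $\pm1$, and let $k$ be the density (4.1) below with $b=ch_n^{-2\beta}$. For small $c$ and large $n$, the density $k(x)(1+\cos h_nx)$ lies in $\mathcal F_X$ and produces a squared bias of order at least $(bh_n)^{1/2}\gg h_n^{-2\beta}$.

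## 4. Proofs

*Proof of Lemma 2.1.* Put
$$\tau=N^{-1/2},\qquad M=\max\{|\widehat\varphi_\varepsilon|,\tau\},\qquad W=\max\{1,|\widehat\varphi_\varepsilon-\varphi_\varepsilon|/\tau\}.$$
Whether or not $|\widehat\varphi_\varepsilon|\ge\tau$, we have $|Q-1|\le W\tau/M$. Also $\max\{|\varphi_\varepsilon|,\tau\}\le M+W\tau\le2WM$. Hence
$$|Q-1|\le2W^2\min\{\tau/|\varphi_\varepsilon|,1\}.$$
The variables $U_j=e^{i\omega\varepsilon_j^*}-\varphi_\varepsilon(\omega)$ are independent and centred, with $|U_j|\le2$ and $E|U_j|^2\le1$. Expanding the fourth power gives $E|\sum U_j|^4\le4N+3N(N-1)\le4N^2$. Therefore $EW^4\le5$. □

*Proof of Theorem 2.1.* Fix a frequency, and put $F=K_n\widehat\varphi_Y/\varphi_\varepsilon$ and $e=E|F-\varphi_X|^2$. Since $EF=K_n\varphi_X$, we have $E|F|^2\le e+|K_n\varphi_X|^2$. We also have $E|F|^2\le2e+2|\varphi_X|^2$. As $Q$ and $F$ are independent,
$$E|QF-\varphi_X|^2\le2e+2E|Q-1|^2\,E|F|^2\le2e+4E|Q-1|^2\big(e+\min\{|K_n|^2,1\}|\varphi_X|^2\big).$$
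Apply Lemma 2.1, integrate, and use Plancherel's identity. □

For the lower bounds we fix $0<b\le1/2$ with $8b\,4^\beta\le L$ and use the Fejér density
$$k(x)=\frac{1-\cos bx}{\pi bx^2},\qquad\widetilde k(\xi)=(1-|\xi|/b)_+ . \tag{4.1}$$
It is positive on $[0,1]$ and satisfies $\|k\|_\beta^2\le L/4$. We need two lemmas, the first of which is Le Cam's two-point bound.

**Lemma 4.1.** *Consider two hypotheses under which one sample has the same law, while the other consists of $\ell$ observations with density $q_0>0$ or $q_1$, respectively. Suppose $\ell\int(q_1-q_0)^2/q_0\le1$. Then, for any estimator $T$ and any $u_0,u_1$,*
$$E_0\|T-u_0\|^2+E_1\|T-u_1\|^2\ge\|u_0-u_1\|^2/8 .$$
*The same holds for the $L_2$-norm on an interval.*

*Proof.* Since $(\sqrt{q_1}-\sqrt{q_0})^2\le(q_1-q_0)^2/q_0$, the joint densities $\pi_0,\pi_1$ of the data satisfy $\int\sqrt{\pi_0\pi_1}\ge(1-1/(2\ell))^\ell\ge1/2$. By the triangle and Cauchy–Schwarz inequalities,
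$$\tfrac12\|u_0-u_1\|\le\int(\|T-u_0\|+\|T-u_1\|)\sqrt{\pi_0\pi_1}\le\sum_{i=0}^1\big(E_i\|T-u_i\|^2\big)^{1/2}.$$
Squaring gives the claim. □

The second lemma replaces $\gamma$, which may be rough, by a smooth characteristic function above it. It is a variant of the familiar construction of slowly decreasing characteristic functions by mixing over scales.

**Lemma 4.2.** *There is a density $p(x)\ge c/(1+x^4)$ whose transform $P$ is real and even, satisfies $P\ge\gamma$, is smooth on $(0,\infty)$, and tends to zero at infinity together with its first four derivatives. Under* (E2) *one can take $P=\gamma$ and $p(x)\ge c/(1+x^2)$.*

*Proof.* Under (E2), $\gamma(\xi)=Ee^{-\Lambda|\xi|}$, where $\Lambda$ is gamma distributed with shape $\alpha$ and scale 1. Thus $\gamma$ is the transform of
$$p(x)=E\frac{\Lambda}{\pi(\Lambda^2+x^2)}\ge\frac{c}{1+x^2}.$$

Under (E1), we mix rescalings of the density $(2/\pi)(1+x^2)^{-2}$, whose transform is
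$$\Phi(\xi)=(1+|\xi|)e^{-|\xi|}\ge1-\xi^2/2 .$$
We have $\gamma(\xi)^2=E\cos\xi D$, where $D$ is the difference of two independent variables with density $f_0$. The function $(1-\gamma(\xi)^2)/\xi^2$ is positive and continuous for $\xi\ne0$. By Fatou's lemma its lower limit at $0$ is positive too. Hence $1-\sqrt\gamma\ge(1-\gamma^2)/4$ is at least a positive multiple of $\xi^2$ on every bounded set.

For each $j\ge1$ we can therefore choose $\lambda_j\in(0,1]$ such that $\Phi(\lambda_j\xi)\ge\sqrt{\gamma(\xi)}$ on the bounded set $\{\sqrt\gamma\ge2^{-j}\}$. Put
$$P(\xi)=\sum_{j\ge1}2^{-j}\Phi(\lambda_j\xi).$$
If $2^{-i}<\sqrt{\gamma(\xi)}\le2^{1-i}$, the terms with $j\ge i$ give $P(\xi)\ge2^{1-i}\sqrt{\gamma(\xi)}\ge\gamma(\xi)$. The first term of the mixture gives the lower bound on $p$. Each derivative of $\Phi$ on $(0,\infty)$ is bounded and vanishes at infinity, so dominated convergence gives the same for $P$. □

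*Proof of Theorem 3.1.* Under (E1) let $A=\kappa$ and $B=2\kappa$. Under (E2) choose $c_1<A<B<c_2$. We first consider a frequency $\omega\ge\omega_0$, where $\omega_0\ge2$ is a large constant that does not depend on $n$ or $N$.

(i) *Error densities with a flat band.* Fix a smooth $\psi$ with $0\le\psi\le1$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Put $\psi_\omega(\xi)=\psi(|\xi|-\omega)$. For $s\in J=[A\gamma(\omega),B\gamma(\omega)]$ define $g_s$ by
$$\widetilde g_s=(1-\psi_\omega)P+s\psi_\omega . \tag{4.2}$$
If a function $h$ has a smooth, compactly supported transform $G$, integration by parts gives
$$(1+x^4)|h(x)|\le\int\big(|G|+|G^{(4)}|\big). \tag{4.3}$$
Apply this to $h=g_s-p$, whose transform $G=(s-P)\psi_\omega$ is real and even and vanishes at $0$. By Lemma 4.2, the right-hand side of (4.3) tends to zero as $\omega\to\infty$, uniformly in $s\in J$. For large $\omega_0$, therefore, $g_s\ge p/2$ and $g_s$ is a density. Applying (4.3) to $G=(t-s)\psi_\omega$ gives
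$$\int\frac{(g_t-g_s)^2}{g_s}\le C(t-s)^2\int\frac{dx}{1+x^4}\le C(t-s)^2,\qquad s,t\in J. \tag{4.4}$$

By (4.2), $\widetilde g_s(\xi)$ is a convex combination of $P(\xi)$ and $s$, and $s$ enters only when $\big||\xi|-\omega\big|\le1$. For such $\xi$, (3.1) gives $s\ge\gamma(\xi)$ under (E1). Under (E2) we have $c_1\gamma(\xi)\le s\le c_2\gamma(\xi)$ for large $\omega_0$, because $\gamma(\omega)/\gamma(\xi)\to1$ uniformly. In both cases $g_s\in\mathcal G$.

(ii) *Signal densities.* For $0\le a\le(1+\omega)^{-\beta}$ let
$$f^{(a)}(x)=k(x)(1+a\cos\omega x)\ge0 .$$
Its transform $\widetilde k+\frac a2\widetilde k(\cdot-\omega)+\frac a2\widetilde k(\cdot+\omega)$ consists of three disjoint triangles of base $2b$. Hence $f^{(a)}$ integrates to one and $\|f^{(a)}\|_\beta^2\le6b\,4^\beta\le L$, so $f^{(a)}\in\mathcal F_X$. Since $\widetilde g_s=P$ on the central triangle and $\widetilde g_s=s$ on the outer two,
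$$(f^{(a)}*g_s)(x)=(k*p)(x)+as\,k(x)\cos\omega x . \tag{4.5}$$

(iii) *Two pairs with the same product.* Put
$$s=A\gamma(\omega),\qquad t=s+\eta\min\{N^{-1/2},\gamma(\omega)\},\qquad a=(1+\omega)^{-\beta},\qquad a'=as/t .$$
Here $\eta\in(0,B-A]$ is a constant so small that (4.4) is at most $1/N$. By (4.5), the $Y_j$ have the same law under $(f^{(a)},g_s)$ and $(f^{(a')},g_t)$. Lemma 4.1 with $\ell=N$ yields
$$R_{n,N}\ge\frac{\|f^{(a)}-f^{(a')}\|^2}{16}=\frac{\|k\|^2}{32}\,a^2\Big(\frac{t-s}{t}\Big)^2\ge\frac{\|k\|^2\eta^2}{32B^2}\,\delta_N(\omega).$$

(iv) *Bounded frequencies.* For $|\omega|\le\omega_0$ we have $\delta_N(\omega)\le C/N\le C\delta_N(\omega_0)$, because $\gamma$ is bounded away from zero there and $\gamma\le1$. As $\delta_N$ is even, the theorem follows. □

*Proof of Corollary 3.1.* On $\mathcal F_X\times\mathcal G$, the integral in Theorem 2.1 is at most $c_1^{-2}L\Delta_N$. Under (a), the claim thus follows from Theorems 2.1 and 3.1.

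It remains to show that (b) implies (a). The decomposition into bias and variance reads
$$2\pi E\|\widehat f_X-f_X\|^2=\int|1-K_n|^2|\varphi_X|^2+\frac1n\int|K_n|^2\big(|\varphi_\varepsilon|^{-2}-|\varphi_X|^2\big). \tag{4.6}$$
Under (b), this is at most $CR_{n,N}$ when $f_\varepsilon=g^\circ$. This bounds the first integral for every $f_X\in\mathcal F_X$. Taking $f_X=k$ and letting $b\to0$, Fatou's lemma gives $n^{-1}\int|K_n|^2|\widetilde g^\circ|^{-2}\le CR_{n,N}$. Since $|\varphi_\varepsilon|\ge c|\widetilde g^\circ|$ throughout $\mathcal G$, the second term is bounded uniformly as well. □

*Proof of Theorem 3.2.* By (A), $|1-K(\omega)|\le C|\omega|^\beta$ for all $\omega$. Hence (4.6) is at most $C(h_n^{-2\beta}+h_n^{2\alpha+1}/n)$, which is the upper bound. The lower bound is a standard hypercube argument in the manner of Fan (1991a, 1993). We take $f_\varepsilon=p$, where $\widetilde p=\gamma$.

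(i) *The hypotheses.* Fix an integer $r\ge\max\{\beta,\alpha+1\}$. Let $v$ be the $r$-th derivative of a nonzero smooth real function with compact support in $(0,1)$. Put $m=\lceil n^{1/(2\beta+2\alpha+1)}\rceil$ and, for a small constant $\eta>0$,
$$v_j(x)=\eta m^{-\beta}v(mx-j),\qquad f_\theta=k+\sum_{j=0}^{m-1}\theta_jv_j,\qquad\theta\in\{0,1\}^m .$$
The $v_j$ integrate to zero and are supported in the disjoint intervals $I_j=(j/m,(j+1)/m)$. From $(1+|\xi|)^{2\beta}\le(2m)^{2\beta}(1+|\xi/m|^{2r})$ and Plancherel's identity,
$$\|f_\theta-k\|_\beta^2\le2\pi4^\beta\eta^2\big(\|v\|^2+\|v^{(r)}\|^2\big).$$
For small $\eta$ we therefore have $f_\theta\ge k/2$ and $f_\theta\in\mathcal F_X$. Moreover, $f_\theta*p\ge(k*p)/2\ge c/(1+x^2)$.

(ii) *Neighbouring hypotheses.* Each $v_j$ is a shift of $v_0$ by at most 1, so
$$\int\frac{(v_j*p)^2}{f_\theta*p}\le C\int(1+x^2)(v_0*p)^2\,dx\le C\int\big(|\widetilde v_0\gamma|^2+|(\widetilde v_0\gamma)'|^2\big).$$
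Now $\widetilde v_0(\xi)=\eta m^{-\beta-1}\widetilde v(\xi/m)$ and $|\gamma'|\le\alpha\gamma\le\alpha|\xi|^{-\alpha}$. The last expression is thus at most
$$C\eta^2m^{-2\beta-2\alpha-1}\int|\xi|^{-2\alpha}\big(|\widetilde v|^2+|\widetilde v\,'|^2\big)\,d\xi .$$
The integral is finite, because $\widetilde v$ is a Schwartz function with a zero of order at least $\alpha+1$ at the origin. For small $\eta$ the bound is at most $1/n$.

(iii) *Summation.* For each $j$, pair the vectors $\theta$ that differ only in coordinate $j$, and apply Lemma 4.1 on $I_j$ with $\ell=n$. For every estimator $T$ this gives
$$\max_\theta E_\theta\|T-f_\theta\|^2\ge\sum_j2^{-m}\sum_\theta E_\theta\|T-f_\theta\|^2_{L_2(I_j)}\ge\sum_j\frac{\|v_j\|^2}{16}=\frac{\eta^2\|v\|^2}{16}\,m^{-2\beta}.$$
This is the required order. The argument also covers estimators that use the error sample, whose law does not depend on $\theta$. □

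*Proof of Theorem 3.3.* With $y=1+|\omega|$,
$$\Delta_N=\sup_{y\ge1}y^{-2\beta}\min\{y^{2\alpha}/N,1\}=N^{-\min\{\beta/\alpha,1\}} .$$
The supremum is attained at $y=1$ if $\beta\ge\alpha$, and at $y=N^{1/(2\alpha)}$ otherwise. Theorems 3.1 and 3.2 give the lower bound. Theorems 2.1 and 3.2 give the upper bound, since the integral in Theorem 2.1 is at most $c_1^{-2}L\Delta_N$. □
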